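# The price of a confident link: sharp sample-size exponents for certifying a permutation from unpaired experiments

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose two destructive measurements each sort cells into $n$ types, and the two classifications agree up to relabeling. How much data does it take to be confident that they agree? Loper et al. showed that $1+\log_2 n$ selection procedures identify such a link from unlimited data. We determine the finite-sample cost for every fixed number $k\ge2$ of procedures, chosen optimally and in advance. We require confidence intervals that are valid for every link and short whenever the link is a permutation. The necessary and sufficient sample size is $n^{\gamma_k+o(1)}$, where
$$\gamma_k=\frac{2k}{k-1}\quad(k\le4),\qquad \gamma_k=\frac{k+2}{k-2}\quad(k\ge5).$$
The lower bound holds for every design and every interval rule. It rests on a geometric inequality for monotone vector fields on arbitrary finite point sets. When $k$ may grow, a total of $n(\log n)^{O(1)}$ samples is achievable with order $\log n/\log\log n$ procedures, and with no smaller order.

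## Significance Statement

Unpaired experiments can determine how two measurement techniques correspond. A correspondence that is determined in principle may still be very expensive to confirm. For one-to-one correspondences, we find how this cost grows with the number of types, and give experiments that attain the best growth exponent.

## Introduction

A laboratory has two pipelines for assigning types to neurons, and each destroys the cell. It can harvest several subpopulations and send part of each through either pipeline. The Markov link method of Loper et al. [1] uses such data to bound the *link* $g(y|x)$: the probability that a cell of type $x$ under the first pipeline has type $y$ under the second. The method assumes that all subpopulations share one link.

With fewer subpopulations than types, the link is usually not identified. Loper et al. found an exception [1, Theorem 2]. If $n$ is a power of two and the link is a permutation, then $1+\log_2 n$ suitable subpopulations reveal both that it is a permutation and which one it is. They note that this tolerates small perturbations, but give no sample size.

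We ask how far this result can be improved. With unlimited data, two subpopulations already suffice, for classical reasons recalled in Section 3. The real limit is statistical. A link can misclassify one type substantially while spreading the evidence so thinly over the other types that it is nearly invisible. We show that every design admits such a link, and we find the exponent of the sample size needed to expose it.

## 1 The certification problem

Both measurements take values in $\{1,\dots,n\}$. A *design* consists of $k$ distributions $f(\cdot|\ell)$, one for each selection procedure $\ell$. A link is any $n\times n$ stochastic matrix $g$. Under the Markov link assumption, the second measurement has distribution
$$h(y|\ell)=\sum_x f(x|\ell)\,g(y|x).$$
For each $\ell$ we observe $N$ draws from $f(\cdot|\ell)$ and $N$ draws from $h(\cdot|\ell)$, all independent. The total sample size is $2kN$.

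An *interval rule* turns the data into intervals $C_{x,y}$. We use finite-sample versions of two properties proposed in [1].

**Conservative coverage.** For every design, every link and all $x,y$, we have $\mathbb P(g(y|x)\in C_{x,y})\ge0.95$.

**Interval concentration.** Under the chosen design, for every permutation link and all $x,y$, we have $\mathbb P(\operatorname{length}(C_{x,y})\le\varepsilon)\ge0.95$.

Let $N^*(n,k,\varepsilon)$ be the least $N$ for which some design and some rule have both properties. The design is fixed before any data are collected.

## 2 Mathematical results

### 2.1 A fixed number of selection procedures

For each $k\ge2$ there is a constant $C$ such that, for $n\ge C$ and $1/n\le\varepsilon\le1/2$,
$$e^{-C\sqrt{\log n}}\;\frac{n^{\gamma_k}}{\varepsilon^2}\;\le\;N^*(n,k,\varepsilon)\;\le\;C\log n\;\frac{n^{\gamma_k}}{\varepsilon^2}.\tag{1}$$
The upper bound is Theorem 1 in Appendix A. Its intervals cover all entries simultaneously, and they remain valid if the realized design differs from the intended one.

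The lower bound is Theorem 3 in Appendix C. It holds even if $f$ is known exactly and short intervals are required only at the identity link. It applies to every rule, including the credible intervals of [1].

For comparison, suppose we are *promised* that the link is a permutation. The optimal exponent for finding it is then $1+2/k$ (Theorem 4). For every fixed $k$, certifying a permutation is therefore polynomially more expensive than finding it.

| Selection procedures $k$ | 2 | 3 | 4 | 5 | 6 | 10 |
|---|---|---|---|---|---|---|
| Exponent for certifying | 4 | 3 | 8/3 | 7/3 | 2 | 3/2 |
| Exponent for finding | 2 | 5/3 | 3/2 | 7/5 | 4/3 | 6/5 |

### 2.2 Why the formula changes at five procedures

Up to scale, the frequencies of a type across the procedures form a point in dimension $d=k-1$. Our rule certifies a type using a linear statistic. If its weights have Euclidean norm $S$, it needs about $nS^2$ samples. Two arrangements of the points compete.

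- **Fill a ball.** The spacing is $\delta=n^{-1/d}$. The statistic puts weight about $1/\delta$ on all $n$ types, so $nS^2\approx n^{2+2/d}$.
- **Cover a sphere.** The spacing shrinks to $\delta=n^{-1/(d-1)}$, but a hyperplane now cuts off each point. One weight of size about $1/\delta^2$ is enough, so $nS^2\approx n^{1+4/(d-1)}$.

The ball is better for $k\le4$ and the sphere for $k\ge5$. The main work, in Appendix B, is to show that no other arrangement improves the exponent, however uneven or multiscale it is.

### 2.3 A growing number of selection procedures

Fix $\varepsilon\le1/2$ and let $2\le k(n)\le1+\log_2n$. Theorems 1 and 4 have absolute constants, and together they give
$$2kN^*\le n(\log n)^{O(1)}\quad\Longleftrightarrow\quad k=\Omega\!\left(\frac{\log n}{\log\log n}\right).$$
If the sample size is to be nearly linear, the number of procedures in [1] can thus be reduced by a factor of order $\log\log n$, and no more.

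## 3 Relation to prior work

The closest result is [1, Theorem 2]. The underlying identification problem is also studied in econometrics [2].

That two procedures identify a permutation follows from the theory of sufficiency [3, 4]. A link that preserves the Kullback–Leibler divergence between two distributions must preserve their likelihood ratio, and this ratio can be chosen to separate all types. We do not claim that observation as new.

Botvinick-Greenhouse and Yang [5] identify a diffeomorphism from finitely many pushforward densities. Collier and Dalalyan [6] give minimax rates for matching noisy features. Both assume that the unknown correspondence is deterministic, which is the property we must certify. Channel certification has also been studied when the tester may choose a new input at each query [7], whereas we are limited to $k$ inputs. We know of no earlier determination of the exponent in (1) for any $k$.

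Several of our tools are borrowed.

- Bounding interval length at one parameter through coverage at another is standard in adaptive inference [8].
- The duality between expansive motions and nonnegative stresses, used in Corollary 1, comes from rigidity theory [9].
- Lemma 2 is a variant of the economical boundary coverings of convex approximation [10, 11, 12]. We prove the form we need using self-concordant barriers [13].

A similar competition between interior and boundary occurs in log-concave density estimation [14]. The new ingredient here is the inequality in Theorem 2, with its proof by induction on scales.

## 4 Conclusion and future work

Each additional selection procedure lowers the exponent for certifying a permutation, and (1) says by exactly how much. The two sides of (1) still differ by a subpolynomial factor. The results do not cover procedures chosen adaptively. The upper bounds also assume that the proposed subpopulations can be produced, so a laboratory with a restricted menu may need more samples.

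## References

[1] J. Loper, T. Bakken, U. Sumbul, G. Murphy, H. Zeng, D. Blei and L. Paninski. The Markov link method: a nonparametric approach to combine observations from multiple experiments. bioRxiv 457283, version of January 2019.

[2] P. Cross and C. Manski. Regressions, short and long. *Econometrica* 70, 2002.

[3] S. Kullback and R. Leibler. On information and sufficiency. *Ann. Math. Statist.* 22, 1951.

[4] D. Blackwell. Equivalent comparisons of experiments. *Ann. Math. Statist.* 24, 1953.

[5] J. Botvinick-Greenhouse and Y. Yang. On the unique recovery of transport maps and vector fields from finite measure-valued data. arXiv:2604.07671.

[6] O. Collier and A. Dalalyan. Minimax rates in permutation estimation for feature matching. *J. Mach. Learn. Res.* 17, 2016.

[7] O. Fawzi, N. Flammarion, A. Garivier and A. Oufkir. Quantum channel certification with incoherent strategies. arXiv:2303.01188.

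[8] M. Low. On nonparametric confidence intervals. *Ann. Statist.* 25, 1997.

[9] R. Connelly, E. Demaine and G. Rote. Straightening polygonal arcs and convexifying polygonal cycles. *Discrete Comput. Geom.* 30, 2003.

[10] R. Dudley. Metric entropy of some classes of sets with differentiable boundaries. *J. Approx. Theory* 10, 1974.

[11] R. Arya, S. Arya, G. da Fonseca and D. Mount. Optimal bound on the combinatorial complexity of approximating polytopes. arXiv:1910.14459.

[12] A. Abdelkader and D. Mount. Convex approximation and the Hilbert geometry. arXiv:2607.28885.

[13] Y. Nesterov and A. Nemirovskii. *Interior-Point Polynomial Algorithms in Convex Programming.* SIAM, 1994.

[14] A. Kim and R. Samworth. Global rates of convergence in log-concave density estimation. *Ann. Statist.* 44, 2016.

## A Exact details of the designs and intervals

Throughout, $|\cdot|$ is the Euclidean norm, $B$ is the closed unit ball, and $d=k-1$. The constant $C$ may change from line to line, and in this appendix it is absolute. Define vectors in $\mathbb R^k$ by
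$$v_x=\big(nf(x|\ell)\big)_\ell,\qquad w_y=\big(nh(y|\ell)\big)_\ell=\sum_xg(y|x)v_x.$$

We use three packing facts.

- The ball $B\subset\mathbb R^d$ contains $n$ points with mutual distances at least $n^{-1/d}$.
- For $d\ge2$, its boundary contains $n$ points with mutual distances at least $n^{-1/(d-1)}$.
- Among any $m\ge2$ points of $B$, some two are within $4m^{-1/d}$.

For the first two, the $\delta$-balls around a maximal $\delta$-separated set form a cover. Each covers at most a fraction $\delta^d$ of the ball, or $\delta^{d-1}$ of the sphere. For the third, compare the volume of disjoint balls around the points with that of $2B$.

### A.1 The interval rule

**Lemma 1.** *Let $S\ge1$, and let $f^\circ$ be a design with $v^\circ_z\in[0,2]^k$ for all $z$. Suppose that for each $x$ there are $a^x_1,\dots,a^x_n\in\mathbb R^k$ such that*
$$\sum_z|a^x_z|^2\le S^2,\qquad \langle a^x_z-a^x_y,v_z^\circ\rangle\ge\frac{|a^x_z-a^x_y|}{S}+\mathbf 1\{z=x\}\quad(y\ne z).\tag{2}$$
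*If $0<\varepsilon\le1/2$ and $N\ge CknS^2\varepsilon^{-2}\log(nk)$, then some rule has conservative coverage, and has interval concentration under $f^\circ$. Both hold simultaneously over $x,y$.*

*Proof.* Adding the inequalities in (2) for the ordered pairs $(x,y)$ and $(y,x)$ shows that $|v^\circ_x-v^\circ_y|>2/S$ for $x\ne y$.

Split every experiment into two parts of size $M=\lfloor N/2\rfloor$. The rule has three steps.

1. From the first parts, form the empirical vectors $\hat v_z,\hat w_y$. Look for a permutation $\sigma$ such that $\hat v_z$ and $\hat w_{\sigma(z)}$ lie within $1/(2S)$ of $v^\circ_z$ for every $z$. There is at most one.
2. If $\sigma$ exists, use the second parts to form the empirical version $\hat Z_x$ of $Z_x=\sum_z\langle a^x_z,v_z-w_{\sigma(z)}\rangle$.
3. If $\sigma$ exists and every $\hat Z_x\le\varepsilon/2$, report $C_{x,\sigma(x)}=[1-\varepsilon,1]$, and $[0,\varepsilon]$ for all other entries. Otherwise report $[0,1]$ everywhere.

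Let $f,g$ be arbitrary and put $\lambda=\log(400nk)$. By Bernstein's inequality, with probability at least $0.99$, every coordinate $t$ of every $v_z$ and $w_y$ has a first-part estimate satisfying
$$|\hat t-t|\le\sqrt{\frac{2nt\lambda}{M}}+\frac{n\lambda}{M}\le\frac{1+t}{10S\sqrt k}.\tag{3}$$

Assume (3) holds and $\sigma$ exists. Every $\hat t$ is then at most $5/2$, so every $t$ is at most $3$. Using (3) again gives $|v_z-v_z^\circ|\le1/S$. Hence (2) implies $\langle a^x_z-a^x_y,v_z\rangle\ge\mathbf 1\{z=x\}$ for $y\neq z$, and
$$Z_x=\sum_{z,y}g(\sigma(y)|z)\,\langle a^x_z-a^x_y,v_z\rangle\ge1-g(\sigma(x)|x).\tag{4}$$

Given the first parts, $\hat Z_x$ is a sum of independent terms bounded by $nS/M$. It has mean $Z_x$ and variance at most $6nS^2/M$. Bernstein's inequality gives $\max_x|\hat Z_x-Z_x|\le\varepsilon/2$ with conditional probability at least $0.99$. On that event, (4) shows that all reported intervals are correct. Simultaneous coverage is thus at least $0.98$.

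If $f=f^\circ$ and $g$ is a permutation, then (3) ensures that step 1 finds this permutation. Every $Z_x$ is then zero. So the short intervals are reported with probability at least $0.98$. ∎

### A.2 The two designs

**Theorem 1.** *For $n,k\ge2$ and $0<\varepsilon\le1/2$,*
$$N^*(n,k,\varepsilon)\le Ck^2n^{\gamma_k}\varepsilon^{-2}\log(nk),$$
*with $C$ absolute. Coverage and concentration hold simultaneously over $x,y$.*

*Proof.* Given $u_1,\dots,u_n\in B\subset\mathbb R^d$ with mean $\bar u$, set
$$v_z^\circ=\big(\mathbf 1+(u_z-\bar u)/4,\ 1\big)\in[1/2,3/2]^k.$$
Each coordinate sums to $n$ over $z$, so this is a design.

For an affine function $\alpha(u)=\beta+\langle b,u\rangle$, write $\|\alpha\|=|\beta|+|b|$. The vector
$$a=\big(4b,\ \beta+\langle b,\bar u\rangle-4\langle b,\mathbf 1\rangle\big)$$
depends linearly on $\alpha$. It satisfies $\langle a,v^\circ_z\rangle=\alpha(u_z)$ and $|a|\le9\sqrt k\|\alpha\|$. So (2) holds with $S=9\sqrt kS_0$ if, for each $x$, there are affine functions with
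$$\sum_z\|\alpha_z\|^2\le S_0^2,\qquad \alpha_z(u_z)-\alpha_y(u_z)\ge\frac{\|\alpha_z-\alpha_y\|}{S_0}+\mathbf 1\{z=x\}\quad(y\ne z).\tag{5}$$

*The sphere, for $k\ge5$.* Take unit vectors with separation $\delta=n^{-1/(d-1)}$. Put
$$\alpha_x(u)=2+8\delta^{-2}(\langle u_x,u\rangle-1),\qquad\alpha_y=0\quad(y\ne x).$$
Then $\alpha_x(u_x)=2$, and $\alpha_x(u_z)\le-2$ for $z\ne x$. Thus (5) holds with $S_0=16\delta^{-2}$.

*The ball, for $k\le4$.* Take points with separation $\delta=n^{-1/d}$. Let $e_x=0$ and $e_y=(u_y-u_x)/|u_y-u_x|$ for $y\ne x$. Put
$$\alpha_y(u)=\frac4\delta\Big(\langle e_y,u-u_x\rangle+\langle u_y,u\rangle-\frac{|u_y|^2}2\Big)+2\cdot\mathbf 1\{y=x\},\qquad S_0=\frac{32\sqrt n}{\delta}.$$
Each $\|\alpha_y\|$ is at most $16/\delta$, which gives the first part of (5). If $x\in\{y,z\}$, then $\alpha_z(u_z)-\alpha_y(u_z)\ge2$, which gives the second part for that pair.

For other pairs, let $s=|u_z-u_y|\ge\delta$ and $t=|e_z-e_y|$. Then $\|\alpha_z-\alpha_y\|\le8(s+t)/\delta$, and
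$$\alpha_z(u_z)-\alpha_y(u_z)=\frac2\delta\big(|u_z-u_x|t^2+s^2\big)\ge\frac2\delta\max\{2\delta^{3/2}t,\ \delta s\}\ge\frac{\delta^{3/2}}8\|\alpha_z-\alpha_y\|.$$
Since $\delta\ge1/n$, we have $\delta^{3/2}/8\ge1/S_0$, so (5) holds.

In both cases $nS_0^2\le Cn^{\gamma_k}$. Lemma 1 completes the proof. ∎

## B An inequality for monotone fields

In this appendix, constants depend only on $d$. Given points $u_1,\dots,u_n\in\mathbb R^d$, call $a=(a_1,\dots,a_n)\in(\mathbb R^d)^n$ *monotone* if $\langle a_x-a_y,u_x-u_y\rangle\ge0$ for all $x,y$. Write $\|a\|^2=\sum_x|a_x|^2$, and set
$$\rho_1(n)=n^{-3/2},\qquad\rho_d(n)=\max\big\{n^{-1/2-1/d},\ n^{-2/(d-1)}\big\}\quad(d\ge2).$$
Note that $n/\rho_{k-1}(n)^2=n^{\gamma_k}$.

**Theorem 2.** *For any $n\ge2$ points $u_1,\dots,u_n\in B\subset\mathbb R^d$, not necessarily distinct, there are indices $x\ne y$ such that every monotone $a$ satisfies*
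$$\langle a_x-a_y,u_x-u_y\rangle\le e^{C\sqrt{\log n}}\rho_d(n)\,\|a\|.$$

The pair is chosen before the field. Both terms of $\rho_d$ are needed. On the ball design, take $a_z=e_z$. On the sphere design, take $a_x=u_x$ and all other $a_z=0$.

### B.1 Covering a boundary layer

**Lemma 2.** *Let $d\ge2$, let $K\subset B$ be nonempty, compact and convex, and let $\tau=r^2$ with $0<r\le1$. The set*
$$\Sigma=\{u\in K:\ u+2\tau B\not\subset K\}$$
*is covered by at most $Cr^{1-d}$ ellipsoids $c+TB$. Each has $T$ invertible, $\|T\|_{\rm op}\le r$, and $c+2TB\subset K+\tau B$.*

*Proof.* Let $L=K+\tau B$. Its interior has a self-concordant barrier $F$ with parameter $\nu=O(d)$ [13, Theorem 2.5.1]. The function $G(u)=F(u)+|u|^2/(2\tau)$ is also self-concordant, and it tends to infinity at $\partial L$. Write $|\xi|_u^2=\xi^\top\nabla^2G(u)\xi$. We use these standard properties [13, Chapter 2], for $u\in\operatorname{int}L$.

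- **(i)** If $s=|p-u|_u<1$, then $p\in\operatorname{int}L$, and $(1-s)|\xi|_u\le|\xi|_p\le|\xi|_u/(1-s)$ for all $\xi$.
- **(ii)** $\langle\nabla F(u),p-u\rangle\le\nu$ for all $p\in L$.

Put $E(u,s)=\{p:|p-u|_u\le s\}$. Suppose $c_1,\dots,c_m\in\Sigma$ have disjoint ellipsoids $E(c_i,1/8)$. We bound $m$.

Distance to $\partial L$ is concave and nonnegative on $L$, and it lies in $[\tau,3\tau]$ on $\Sigma$. Since $E(c_i,1)\subset L$, its values on $E(c_i,1/8)$ are between $7/8$ and $9/8$ times its value at $c_i$. So all these ellipsoids lie in
$$U=\{p\in L:\ \tau/2<\operatorname{dist}(p,\partial L)<4\tau\}.$$
As $L\subset2B$ is convex, $\operatorname{vol}U\le C\tau$. By (ii), $|\nabla G|\le C/\tau$ on $U$.

By (i), the integral of $\sqrt{\det\nabla^2G}$ over each $E(c_i,1/8)$ is at least $(7/64)^d\operatorname{vol}B$. The map $\nabla G$ is injective. Cauchy–Schwarz and a change of variables therefore give
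$$m\le C\int_U\sqrt{\det\nabla^2G}\le C\sqrt{\operatorname{vol}U\cdot\operatorname{vol}\nabla G(U)}\le C\tau^{(1-d)/2}=Cr^{1-d}.$$

Now take a maximal such family. For each $u\in\Sigma$, the ellipsoid $E(u,1/8)$ meets some $E(c_i,1/8)$. Applying (i) twice through a common point gives
$$|u-c_i|_{c_i}\le\tfrac18+\tfrac18\big(\tfrac87\big)^2<\tfrac12.$$
So the ellipsoids $E(c_i,1/2)$ cover $\Sigma$. Their doubles lie in $L$ by (i). Their semiaxes are at most $r$ because $\nabla^2G\succeq I/\tau$. ∎

### B.2 Proof of Theorem 2

We may assume $\|a\|=1$. The left side is then at most $4$, so we may also assume that $n$ is large.

Let $d=1$. If two points coincide, choose them. Otherwise sort the points, so that $a$ is nondecreasing. Every index in the middle third has $|a_x|\le C/\sqrt n$, and two of these points are within $C/n$. This settles the case $d=1$.

For $d\ge2$, we repeatedly zoom in on a piece of the boundary of the point set. We stop when many points are interior or few points remain.

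**Step 1: the scales.** Put $r=e^{-\sqrt{\log n}}$ and $\tau=r^2$. Fix $C_0\ge1$, depending only on $d$, so that:

- $B$ can be partitioned into at most $C_0\tau^{-d}/2$ cells of diameter at most $\tau$;
- the cover in Lemma 2 has at most $C_0r^{1-d}/4$ members.

Define
$$m_j=n\,(r^{d-1}/C_0)^j,\qquad\Lambda_j=\big(C_0/(\tau^dm_j)\big)^{1/2}.$$
Let $J$ be the largest integer with $m_J\ge8$. Then $J\le\sqrt{\log n}$, so any factor $C^Jr^{-C}$ is at most $e^{C'\sqrt{\log n}}$.

**Step 2: zooming in.** At stage $j$ we have a set $P_j$ of at least $m_j$ indices. We also have invertible affine coordinates $u_x=o_j+A_ju^j_x$, with $u^j_x\in B$ for $x\in P_j$. Stage $0$ uses all indices and the original coordinates. If $j=J$, stop.

Otherwise partition $B$ into cells as above. Call a cell *heavy* if it contains $u_x^j$ for at least $\Lambda_j^{-2}$ indices $x\in P_j$. The other cells hold at most $m_j/2$ indices in total, so the heavy cells hold at least $m_j/2$.

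Let $K_j$ be the convex hull of the points in heavy cells. Call an index in a heavy cell *deep* if $u_x^j+2\tau B\subset K_j$. If at least $m_j/4$ indices are deep, stop.

If not, at least $m_j/4$ indices lie in the boundary layer $\Sigma$ of $K_j$. By Lemma 2, one of its ellipsoids $c+TB$ contains at least $m_{j+1}$ of them. Let these form $P_{j+1}$, and put
$$u_x^{j+1}=T^{-1}(u^j_x-c),\qquad A_{j+1}=A_jT.$$
Nothing in this construction depends on $a$.

**Step 3: the effect of one zoom.** Put $b^j_x=A_j^\top a_x$. For $x,y\in P_j$,
$$\langle b^j_x-b^j_y,u^j_x-u^j_y\rangle=\langle a_x-a_y,u_x-u_y\rangle\ge0.\tag{6}$$
Define
$$H_j=\max\{|b_z^j|:\ z\in P_j,\ |a_z|\le\Lambda_j\},$$
with an empty maximum equal to zero.

Let $j<J$. Since $\|a\|=1$, each heavy cell has a representative $z$ with $|a_z|\le\Lambda_j$. By (6), every $x\in P_j$ satisfies
$$\langle b_x^j,u_z^j-u_x^j\rangle\le\langle b_z^j,u_z^j-u_x^j\rangle\le2H_j.$$
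Every point of $K_j$ is within $\tau$ of a convex combination of the representatives. Therefore
$$\langle b_x^j,p-u_x^j\rangle\le2H_j+\tau|b^j_x|\qquad(x\in P_j,\ p\in K_j).\tag{7}$$

For $x\in P_{j+1}$ we have $b^{j+1}_x=T^\top b_x^j$, and we obtain two bounds:
$$|b_x^{j+1}|\le r|b_x^j|,\tag{8}$$
$$|b_x^{j+1}|\le2H_j+2r^2|b_x^j|.\tag{9}$$
The first follows from $\|T\|_{\rm op}\le r$. For the second, note that $u^j_x+TB\subset c+2TB\subset K_j+\tau B$. Then (7) bounds $\langle b_x^j,T\xi\rangle$ by $2H_j+2\tau|b_x^j|$ for every $\xi\in B$.

**Step 4: combining the zooms.** Consider any stage $j$ that is reached. Use (8) for the last $\min\{j,d-1\}$ zooms and (9) for all earlier ones. Since $b^0_x=a_x$, this gives
$$H_j\le r^{1-d}(2r^2)^j\Lambda_j+2r^{d-1}\sum_{i=0}^{j-d}(2r^2)^{j-d-i}H_i,\tag{10}$$
where the sum is empty if $j<d$.

Set $D_j=H_jm_j^{-1/d}$ and $q=(C_0r^{1-d})^{1/d}$. Then $m_j^{-1/d}=q^{j-i}m_i^{-1/d}$ and $r^{d-1}q^d=C_0$. This cancellation is the reason for using (8) exactly $d-1$ times. Multiplying (10) by $m_j^{-1/d}$ gives
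$$D_j\le\sqrt{C_0}\,r^{1-2d}\,2^j\,\big[r^{2j}m_j^{-1/2-1/d}\big]+2C_0\sum_{i=0}^{j-d}(2r^2q)^{j-d-i}D_i.\tag{11}$$
For large $n$ we have $2r^2q\le1/2$. The last term is then at most $4C_0\max_{i<j}D_i$.

The bracketed quantity is a geometric sequence in $j$, so it is largest at $j=0$ or $j=J$. At $j=0$ it equals $n^{-1/2-1/d}$. At $j=J$ it is at most $r^{2J}$, and $m_{J+1}<8$ implies
$$r^{2J}\le r^{-2}\big(8C_0^{J+1}/n\big)^{2/(d-1)}.$$
So the first term of (11) is at most $e^{C\sqrt{\log n}}\rho_d(n)$, uniformly in $j$. Induction on $j$ multiplies this by at most $(1+4C_0)^J$. After enlarging $C$,
$$D_j\le e^{C\sqrt{\log n}}\rho_d(n)\quad\text{at every stage reached.}\tag{12}$$

**Step 5: choosing the pair.** Suppose the construction stops at $j<J$. There are at least $m_j/4\ge2$ deep indices. Choose two of them, $x$ and $y$, with $|u_x^j-u_y^j|\le Cm_j^{-1/d}$.

Maximizing (7) over $p\in u^j_x+2\tau B$ gives $|b_x^j|\le2H_j/\tau$, and likewise for $y$. By (6),
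$$\langle a_x-a_y,u_x-u_y\rangle\le Cr^{-2}D_j.$$

Suppose instead that it stops at $J$. Choose any two indices $x,y\in P_J$. Since $m_J<8C_0r^{1-d}$, we have $\Lambda_J^2>r^{-d-1}/8\ge1$. Thus $H_J$ bounds $|b^J_z|$ for every $z\in P_J$, and
$$\langle a_x-a_y,u_x-u_y\rangle\le4H_J=4m_J^{1/d}D_J\le Cr^{-1}D_J.$$

In both cases the pair does not depend on $a$, and (12) finishes the proof. ∎

### B.3 The dual form

**Corollary 1.** *For the points in Theorem 2, there are symmetric weights $\omega_{xy}\ge0$, zero on the diagonal, with some weight at least $1$ and*
$$\sum_y\Big|\sum_x\omega_{xy}(u_x-u_y)\Big|^2\le e^{C\sqrt{\log n}}\rho_d(n)^2.$$

*Proof.* For each unordered pair $\{z,z'\}$, let $E_{zz'}\in(\mathbb R^d)^n$ have block $u_z-u_{z'}$ at $z$, block $u_{z'}-u_z$ at $z'$, and zeros elsewhere. A field is monotone exactly when its inner product with every $E_{zz'}$ is nonnegative.

Let $x,y$ be the pair from Theorem 2. Let $a$ be the element of least norm in the closed convex set $E_{xy}+\operatorname{cone}\{E_{zz'}\}$. Optimality gives $\langle a,E_{zz'}\rangle\ge0$ for every pair, and $\langle a,E_{xy}-a\rangle\ge0$. So $a$ is monotone, and
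$$\|a\|^2\le\langle a,E_{xy}\rangle\le e^{C\sqrt{\log n}}\rho_d(n)\|a\|.$$
Writing $a=\sum\omega_{zz'}E_{zz'}$, with $\omega\geq0$ and $\omega_{xy}\ge1$, gives the weights. ∎

## C A lower bound for every design

**Theorem 3.** *For each $k\ge2$ there is a constant $C$ with the following property. Let $n\ge C$ and $1/n\le\varepsilon\le1/2$, and fix any design $f$. Suppose a rule, which may depend on $f$, has coverage $0.95$ for every entry of every link under $f$. Suppose also that, at the identity link, each interval has length at most $\varepsilon$ with probability at least $0.95$. Then*
$$N\ge e^{-C\sqrt{\log n}}\,n^{\gamma_k}\varepsilon^{-2}.$$

*Proof.* Since $n^{\gamma_k}\varepsilon^{-2}\le n^6$, we may assume $N\le n^6$.

*Finding comparable types.* The coordinates of all the $v_x$ sum to $kn$. So at least $n/2$ types have every coordinate at most $2k$. Cover $[0,2k]$ by the bin $[0,n^{-7}]$ and $O(\log n)$ bins $(s,2s]$. By pigeonholing, there is a set $P$ of at least $n/(C\log n)^k$ such types that share a bin in every coordinate.

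Let $I$ be the set of coordinates whose shared bin has the form $(s_\ell,2s_\ell]$. Note that $s_\ell\le2k$. For $x\in P$, define $p_x\in[1,2]^k$ by
$$p_{x\ell}=v_{x\ell}/s_\ell\quad(\ell\in I),\qquad p_{x\ell}=1\quad(\ell\notin I).$$
Put $\mu_x=p_{xk}$. Then $p_x/\mu_x\in[1/2,2]^d\times\{1\}$.

Apply Corollary 1 to the first $d$ coordinates of these points, divided by $2\sqrt d$. This gives weights on $P$ such that
$$R_y:=\sum_{x\in P}\omega_{xy}\Big(\frac{p_x}{\mu_x}-\frac{p_y}{\mu_y}\Big)\quad\text{satisfies}\quad\|R\|^2:=\sum_{y\in P}|R_y|^2\le e^{C\sqrt{\log n}}\rho_d(n)^2.\tag{13}$$
The exponential absorbs the polylogarithmic ratio $\rho_d(|P|)/\rho_d(n)$.

Some weight is at least $1$, so $\max_x\sum_y\omega_{xy}/\mu_x\ge1/2$. Rescale the weights so that this maximum equals $1$, attained at $x_*$. The scaling factor is at most $2$, so (13) still holds with a larger $C$.

*The competing link.* For distinct $x,y\in P$, set
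$$g(y|x)=2\varepsilon\,\omega_{xy}/\mu_x.$$
Put all remaining mass of each row on the diagonal, including the rows outside $P$. This is a link, and $g(x_*|x_*)=1-2\varepsilon$.

*The two links give similar data.* The first measurement has the same law under $g$ and under the identity. The second has law $h$ under $g$ and law $f$ under the identity, and these agree outside $P$.

For $y\in P$ and $\ell\in I$, symmetry of $\omega$ gives
$$h(y|\ell)-f(y|\ell)=\frac{2\varepsilon s_\ell R_{y\ell}}{n},\qquad\text{while}\qquad f(y|\ell)\ge\frac{s_\ell}{n}.$$
Hence
$$\sum_{\ell\in I}\chi^2\big(h(\cdot|\ell)\,\|\,f(\cdot|\ell)\big)\le\frac{8k\varepsilon^2\|R\|^2}{n}.$$
For $\ell\notin I$, both laws give $P$ the same mass, which is at most $n^{-7}$. Their total variation distance is therefore at most $n^{-7}$.

Kullback–Leibler divergence is at most $\chi^2$ and adds over independent samples. By Pinsker's inequality and $N\le n^6$, the laws of the full data satisfy
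$$\mathrm{TV}\le\sqrt{4kN\varepsilon^2\|R\|^2/n}+k/n.\tag{14}$$

*The rule distinguishes them.* Consider the event $\{1-2\varepsilon\in C_{x_*,x_*}\}$. Under $g$, it has probability at least $0.95$. Under the identity, the interval contains $1$ and has length at most $\varepsilon$ with probability at least $0.9$. The event then has probability at most $0.1$.

Thus $\mathrm{TV}\ge0.85$. For large $n$, (13) and (14) give
$$N\ge e^{-C\sqrt{\log n}}\frac{n}{\varepsilon^2\rho_d(n)^2}=e^{-C\sqrt{\log n}}\frac{n^{\gamma_k}}{\varepsilon^2}.\qquad∎$$

## D Promised permutations and growing $k$

**Theorem 4.** *Let $n\ge4$ and $k\ge2$. If a design and an estimator recover every permutation link with probability at least $0.9$, then*
$$kN\ge n^{1+2/k}/400.$$
*The same bound holds for $N=N^*(n,k,\varepsilon)$ when $0<\varepsilon\le1/2$. Conversely, $N\ge Ckn^{1+2/k}\log(nk)$ suffices for such recovery under a suitable design, with $C$ absolute.*

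*Proof.* Let $s_x=(\sqrt{f(x|\ell)})_\ell\in\mathbb R^k$. Since $\sum_x|s_x|^2=k$, at least $n/2$ of these vectors have norm at most $\sqrt{2k/n}$. By the third packing fact, some $x\ne y$ satisfy
$$|s_x-s_y|^2\le128\,k\,n^{-1-2/k}.$$

Compare the identity with the link that swaps $x$ and $y$. The squared Hellinger distance $\sum(\sqrt p-\sqrt{p'})^2$ is subadditive over independent samples, and it bounds $\mathrm{TV}^2$. So
$$\mathrm{TV}^2\le2N|s_x-s_y|^2\le256\,kN\,n^{-1-2/k}.$$
A successful estimator forces $\mathrm{TV}\ge0.8$. So does an interval rule with coverage and concentration, through the event $\{0\in C_{x,x}\}$. This proves both lower bounds.

For the converse, take $n$ points $u_z$ in the unit ball of $\mathbb R^k$ with separation $n^{-1/k}$, and set $v_z=\mathbf 1+(u_z-\bar u)/4$. These vectors have separation at least $n^{-1/k}/4$. Apply (3) with $S=8n^{1/k}$. With probability at least $0.99$, each $\hat w_y$ is within $n^{-1/k}/16$ of the vector $v_z$ of its true partner. Matching each $\hat w_y$ to the nearest $v_z$ then recovers the permutation. ∎
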